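# Cooperative Online Learning in MDPs with Partially Fresh Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents that learn an episodic Markov decision process (MDP) together while the noise they experience is partly shared. Lancewicki, Rosenberg and Mansour (2022) analyzed the two extremes of independent (*fresh*) and identical (*non-fresh*) noise. We ask what happens in between. If the simultaneous outcomes of any two agents have correlation at most $\rho$, we show that the minimax individual regret in stochastic MDPs is
$$\widetilde\Theta\Big(\sqrt{H^3K\,\big(SA/m+\rho+\rho^2S\big)}\Big)$$
up to lower order terms. Thus correlation does not build up along the horizon, and the number of states multiplies its *square*. With adversarial costs and known transitions the square disappears, and the rate is $\widetilde\Theta\big(\sqrt{H^2K(SA/m+1+\rho S)}\big)$. Both results extend to unequal correlations through their mean and mean square. Our algorithms are told nothing about the correlations, and the coupling may be chosen adaptively.

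## 1 Introduction

| Randomness | Stochastic, unknown transitions: $\sqrt{H^3KD}$, with $D=$ | Adversarial, known transitions: $\sqrt{H^2KD}$, with $D=$ |
|---|---|---|
| **mean correlation $\rho_1$, mean square $\rho_2$** | $SA/m+\rho_1+\rho_2S$ | $SA/m+1+\rho_1S$ |
| correlation $\rho$ for every pair | $SA/m+\rho+\rho^2S$ | $SA/m+1+\rho S$ |
| $G$ independent non-fresh groups | $SA/m+S/G$ | $SA/m+1+S/G$ |
| fresh | $SA/m$ | $SA/m+1$ |
| non-fresh | $SA/m+S$ | $SA/m+S$ |

*Table 1. Minimax individual regret with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, omitting logarithmic factors and lower order terms.*

What a team gains from pooling its experience depends on how much of that experience is redundant. Lancewicki et al. (2022) made this precise with two models. Under fresh randomness, the agents' transitions are independent. Under non-fresh randomness, all agents read their transitions from one table, which represents a common cause such as weather or traffic. In stochastic MDPs the first model gives a linear speedup, while in the second the regret stays of order at least $\sqrt{SK}$ for any team size.

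A common cause usually explains only part of the noise. So how much correlation can a team tolerate before it loses its speedup? One might guess that correlation $\rho$ costs $\sqrt{\rho SK}$, or more, since an episode gives the agents $H$ chances to become entangled. For stochastic MDPs this guess is too pessimistic.

Our contributions are as follows (see Table 1). First, we show that the states of two agents are never more correlated than their one-step outcomes. Second, we determine the minimax regret in stochastic MDPs. A team with correlation $\rho$ is worth
$$\min\{m,\ A/\rho^2,\ SA/\rho\}$$
independent agents. The square appears because two agents must both arrive together and leave together for a sample to be redundant. Third, we determine the minimax regret for adversarial costs with known transitions. There, arriving together suffices, and the dependence on $\rho$ is linear.

Our focus is the intermediate regime, but the stochastic rate also sharpens the published bounds at $\rho=1$. It gives $\sqrt{H^3SK(1+A/m)}$, whereas Lancewicki et al. (2022) proved the upper bound $\sqrt{H^5SK}+\sqrt{H^7SAK/\sqrt m}$ and the lower bound $\sqrt{H^2SK}+\sqrt{H^3SAK/m}$.

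### 1.1 Related Work

**Cooperative RL.** The closest work is Lancewicki et al. (2022), whose protocol and regret criterion we adopt. Our lower bounds reuse their device of forcing the team through a single random transition. Linear speedups in parallel and federated RL (Dubey and Pentland, 2021; Zheng et al., 2024) are proved for independent copies of the environment. We know of no earlier regret bound for MDPs in terms of the strength of the correlation between agents.

**Correlated samples.** Correlation $\rho$ among $M$ samples inflates the variance of their mean by the design effect $1+(M-1)\rho$ (Kish, 1965). In an MDP, the same correlation also determines how many samples fall together. Our bound on the correlation of states is a controlled Markov analogue of the tensorization of maximal correlation (Witsenhausen, 1975).

**Single-agent RL.** The rate $\sqrt{H^3SAK}$ is due to Azar et al. (2017) and Domingues et al. (2021). We borrow the $1/n$ bonus from Lee and Oh (2025). Using a log-barrier to cover all near-optimal policies comes from contextual bandits (Simchi-Levi and Xu, 2022), and has been applied to estimated occupancy measures (Hu et al., 2026). Our adversarial algorithm combines O-REPS (Zimin and Neu, 2013) with the tuning of AdaHedge (de Rooij et al., 2014).

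## 2 Preliminaries

Episodes have $H$ steps and start at $s_{\rm init}$. Let $\mathcal X$ be the set of triples $x=(h,s,a)$, with $s=s_{\rm init}$ when $h=1$, and let $N=HSA$. In a *stochastic* MDP, playing $x$ produces an *outcome* $o=(\ell,s')$ with law $P_x$. It consists of a cost $\ell\in[0,1]$ with mean $c(x)$ and a next state $s'\sim p(\cdot\mid x)$. In an *adversarial* MDP, the costs $c^k(x)\in[0,1]$ are fixed in advance and only $s'$ is random.

**Multi-agent interaction.** Before episode $k$, each agent $v\in[m]$ chooses a Markov policy $\pi^{k,v}$. Actions are drawn with independent private coins. All observations are pooled when the episode ends.

**Partially fresh randomness.** At each step, after the actions are chosen, nature draws the $m$ outcomes from a joint law. This law may depend on the team's entire history $\mathcal G$, including the current actions. Given $\mathcal G$, the outcome $o^v$ of an agent playing $x$ must have law $P_x$. For $u\ne v$ and all bounded $f,f'$, we require
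$$\operatorname{Cov}\big(f(o^u),f'(o^v)\mid\mathcal G\big)\le\rho_{uv}\sqrt{\operatorname{Var}(f(o^u)\mid\mathcal G)\operatorname{Var}(f'(o^v)\mid\mathcal G)}.\tag{1}$$
The numbers $\rho_{uv}\in[0,1]$ are fixed and unknown. Define
$$\rho_1=\frac1{m^2}\sum_{u\ne v}\rho_{uv},\qquad\rho_2=\frac1{m^2}\sum_{u\ne v}\rho_{uv}^2,\qquad\nu=\frac1m+\frac{\rho_1}{SA}+\frac{\rho_2}{A}.$$
Then $\rho_1^2\le\rho_2\le\rho_1$ and $\nu\le3$. Fresh randomness has $\rho_{uv}=0$. Every coupling, including the non-fresh one, satisfies (1) with $\rho_{uv}=1$.

**Occupancy measures and regret.** Let $q^\pi(x)$ be the probability that $\pi$ visits $x$. We write $q(h,s)=\sum_aq(h,s,a)$ and $\pi(x)=\pi_h(a\mid s)$. The occupancy measures of a kernel $p$ form a polytope $\mathcal Q(p)$, and $q\in\mathcal Q(p)$ is realized by the policy $q(x)/q(h,s)$. The individual regret is
$$R_K=\max_{v}\sum_{k=1}^K\langle q^{\pi^{k,v}},c^k\rangle-\min_\pi\sum_{k=1}^K\langle q^\pi,c^k\rangle,$$
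with $c^k=c$ in the stochastic case.

**Additional notations.** We set $\tau=\log(3NK/\delta)$. The symbol $\lesssim$ hides absolute constants only. $\operatorname{Var}_x$ is the variance under $P_x$, and $\mathbb E_k$ conditions on the history before episode $k$.

## 3 The Challenges of Partially Fresh Randomness

The analysis of Lancewicki et al. (2022) is built on the probability that some agent visits $x$. Here that probability depends on an unknown coupling. It also fails to measure information, since a second visitor is neither useless nor independent. We work instead with team averages:
$$F(x,f)=\frac1m\sum_{v}\mathbb I\{v\text{ visits }x\}\,f(o^v_h),\qquad F(x)=F(x,1).$$
Their means do not depend on the coupling. The next lemma controls their second moments.

**Lemma 3.1.** *Let all agents play $\pi$, and put $q=q^\pi$. For $u\ne v$ and every $h$ and $\phi$,*
$$\operatorname{Cov}\big(\phi(s^u_h),\phi(s^v_h)\big)\le\rho_{uv}\operatorname{Var}\phi(s^u_h).\tag{2}$$
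*Consequently, for every $x$ and every bounded $f$ with $P_xf=0$,*
$$\mathbb E F(x)^2\le q(x)\Big(\frac1m+q(x)+\rho_1\pi(x)\Big),\tag{3}$$
$$\mathbb E F(x,f)^2\le\operatorname{Var}_x(f)\,q(x)\Big(\frac1m+\rho_1q(x)+\rho_2\pi(x)\Big).\tag{4}$$

*Proof.* Reveal the team's actions and outcomes alternately, and consider the Doob martingales of $\phi(s_h^u)$ and $\phi(s_h^v)$. The conditional marginals are prescribed, so each martingale is a function of its own agent's current state or triple.

At an action step, the two increments are conditionally independent. At an outcome step, (1) shows that the increments $D^u,D^v$ satisfy
$$\mathbb E[D^uD^v]\le\tfrac12\rho_{uv}\,\mathbb E\big[(D^u)^2+(D^v)^2\big].$$
Increments at different times are orthogonal, so summing proves (2).

Take $\phi$ to be the indicator of $s$, and multiply by the probability $\pi(x)^2$ that both agents then choose $a$. This gives
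$$\Pr[u\text{ and }v\text{ visit }x]\le q(x)^2+\rho_{uv}\,q(x)\pi(x).$$
Expanding $F(x)^2$ yields (3). When we expand $F(x,f)^2$, (1) multiplies the term of each pair $u\neq v$ by at most $\rho_{uv}\operatorname{Var}_x(f)$, which yields (4). ∎

Over one layer, the brackets in (3) and (4) sum to at most the two entries in the first row of Table 1. To show that these are the right quantities, we use a concrete family of couplings.

In the **$(G,J)$-table model**, the agents are divided into $G$ fixed groups of size at most $\lceil m/G\rceil$. At every step, each group receives $J$ independent tables, each holding an independent outcome for every state-action pair. Every agent then reads its outcome from one of its group's tables, chosen uniformly and independently.

Condition (1) holds with $\rho_{uv}=1/J$ inside groups and $0$ across groups. Hence $\rho_1\le1/(GJ)$ and $\rho_2\le1/(GJ^2)$.

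**Theorem 3.2.** *Let $H\ge3$, $S\ge4$, $A\ge2$ and $K\ge HSA$. For all $m,G,J$ and every algorithm in the $(G,J)$-table model, there is a stochastic MDP with*
$$\mathbb ER_K\gtrsim\sqrt{H^3K\Big(\frac{SA}m+\frac1{GJ}+\frac S{GJ^2}\Big)},$$
*and an adversarial MDP with known transitions with*
$$\mathbb ER_K\gtrsim\sqrt{H^2K\Big(\frac{SA}m+1+\frac S{GJ}\Big)}.$$

Given budgets $0<\rho_1^2\le\rho_2\le\rho_1$, take $J=\lceil\rho_1/\rho_2\rceil$ and $G=\lceil\rho_2/\rho_1^2\rceil$. Then $1/(GJ)\in[\rho_1/4,\rho_1]$ and $1/(GJ^2)\in[\rho_2/8,\rho_2]$, which gives the lower bounds in the first row of Table 1. The remaining rows use $(G,J)=(1,\lceil1/\rho\rceil)$, $(G,1)$, $(m,1)$ and $(1,1)$.

*Proof sketch.* One forced transition scatters the team over at most $GJ$ group-state pairs. Each pair yields at most $J$ independent transitions per action, but only one adversarial cost per action. Appendix A gives the full proof.

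## 4 Partially Fresh Randomness – Stochastic MDP

By (4), visits lose value when the team concentrates on one action or one state. Specifically, for $P_xf=0$,
$$\mathbb EF(x,f)^2\le\nu\operatorname{Var}_x(f)\,q(x)\big(1+A\pi(x)+SA\,q(x)\big).\tag{5}$$
Our algorithm, `coop-LB` (Algorithm 1), divides each visit by an estimate of the last factor. It must then keep the discounted counts large. For this it plans with the two-level log-barrier
$$\Phi(q)=\sum_{x}\log q(x)+A\sum_{h,s}\log q(h,s),$$
where both sums range over $\mathcal X$ and its states. The barrier is matched to the discount by the identity
$$\frac{1+A\pi(x)+SA\,q(x)}{q(x)}=\nabla\Phi(q)(x)+SA.\tag{6}$$

Neither the discount nor the barrier involves the correlations. Only the scalar $\nu$ matters, and we find it by comparing the variation between episodes with the variation between individual samples. Let $t_j(x,f)=w_j(x)F_j(x,f)$ be the discounted team average in episode $j$. For given $x$ and $k$, define the seminorms
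$$\|f\|_{\rm ep}^2=\sum_{j<k}t_j(x,f)^2,\qquad\|f\|_{\rm ind}^2=\sum_{j<k}t_j(x,f^2).$$
Let $\bar f=f-\sum_{j<k}t_j(x,f)/\sum_{j<k}t_j(x,1)$, and let $\mathcal F=\{(\ell,s')\mapsto\ell+\theta(s'):\|\theta\|_2\le H\sqrt S\}$.

---

**Algorithm 1: `coop-LB`**

Let $C$ be a large absolute constant, $\Lambda=H^3S^3A^2\tau^3$ and $B'=CH^3S^2A\tau^2$.

For $\hat\nu=1/K,\,2/K,\,4/K,\dots$, start a *run* with no data and with $B=CH\sqrt{\hat\nu K/N}$. In episode $k=1,2,\dots$ of the run:

1. **Estimate.** Set $n^k(x)=\sum_{j<k}t_j(x,1)$, $\tilde n^k=n^k+S$, and
$$\hat p^k(s'\mid x)=\frac{1+\sum_{j<k}t_j(x,\mathbb I_{s'})}{\tilde n^k(x)},\qquad\hat c^k(x)=\frac{\sum_{j<k}t_j(x,\ell)}{\tilde n^k(x)}.$$
2. **Test.** End the run unless $\|\bar f\|_{\rm ep}^2\le\hat\nu\|\bar f\|_{\rm ind}^2+CH^2S\Lambda$ for all $f\in\mathcal F$ and all $x$ with $n^k(x)>0$.
3. **Plan.** With $r^k=\min\{H,B/\tilde n^k\}$ and $\lambda_k=CB/k$, compute
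$$\hat q^k=\arg\min_{q\in\mathcal Q(\hat p^k)}\ \langle q,\ \hat c^k-r^k-B'/\tilde n^k\rangle-\lambda_k\Phi(q).$$
4. **Play.** All agents play the policy $\pi^k$ of $\hat q^k$. Their data receive the weights
$$w_k(x)=\frac1{1+A\pi^k(x)+SA\,\hat q^k(x)}.$$

Stop after $K$ episodes in total.

---

Step 2 maximizes a quadratic over a Euclidean ball, which is a trust-region subproblem. Step 3 is a convex program, and its solution is strictly positive because $\hat p^k>0$.

**Theorem 4.1.** *For every stochastic MDP and every coupling satisfying (1), with probability at least $1-\delta$, `coop-LB` ensures*
$$R_K\lesssim\tau\sqrt{H^3K\Big(\frac{SA}m+\rho_1+\rho_2S\Big)}+H^6S^5A^4\tau^6.$$

The leading term matches Theorem 3.2 up to the factor $\tau$. The second term does not depend on $m$ or on the correlations, and we have not optimized it.

The two theorems show that the persistence of sharing matters. Suppose the team has $n$ tables per step. If agents keep their tables, the team is worth $\min\{m,An\}$ independent agents. If tables are reassigned at every step, it is worth $\min\{m,An^2,SAn\}$, although the average correlation is essentially the same.

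*Proof sketch.* By (5), the estimates behave like single-agent estimates whose variance is multiplied by $\nu$. It remains to bound the sum of bonuses. By (6) and first-order optimality, each past policy supplied discounted data for every other policy, at a rate governed by that policy's suboptimality. So the current bonus is at most $O(NB/k)$ plus a small multiple of the current and past regret bounds. Summing over episodes closes this inequality. Appendix B gives the full proof.

## 5 Partially Fresh Randomness – Adversarial MDP

For known transitions, discard the triples that no policy reaches and use the estimator
$$\hat c^k(x)=c^k(x)F_k(x)/q^k(x).$$
It is unbiased under every coupling. In particular, it does not need the Monte Carlo estimation of visit probabilities that Lancewicki et al. (2022) use for non-fresh randomness.

In `coop-avg-REPS`, all agents play the policy of
$$q^k=\arg\min_{q\in\mathcal Q(p)}\ \eta_k\Big\langle q,\sum_{j<k}\hat c^j\Big\rangle+\sum_xq(x)\log q(x).$$
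The learning rate is $\eta_k=H\log(2SA)/\Theta_{k-1}$, where
$$\Theta_0=H,\qquad\Theta_k=\Theta_{k-1}+\min\{H,\eta_k\zeta_k\},\qquad\zeta_k=\sum_xF_k(x)^2/q^k(x).$$

**Theorem 5.1.** *For every adversarial MDP with known transitions and every coupling satisfying (1), `coop-avg-REPS` ensures*
$$\mathbb ER_K\lesssim\sqrt{H^2K\Big(\frac{SA}m+1+\rho_1S\Big)\log(2SA)}.$$

This matches Theorem 3.2 up to the logarithm.

*Proof sketch.* The stability term is controlled by $\zeta_k$, whose expectation is bounded by (3). Since (3) replaces (4), one factor of the correlation is lost. Appendix C gives the full proof.

## 6 Conclusions and Future Work

We determined how the value of cooperation decays between fresh and non-fresh randomness. The number of states multiplies the mean squared correlation in stochastic MDPs, and the mean correlation under adversarial costs.

Two questions remain. The first is the rate for adversarial costs with unknown transitions under partial correlation. The recent optimal single-agent algorithms of Li and Tsuchiya (2026) and Zhang (2026) are natural starting points. The second is the rate for an individual matrix $(\rho_{uv})$. Our bounds are tight for every table model and for every admissible pair of budgets $(\rho_1,\rho_2)$, but an uneven matrix may reward unequal weights on the agents.

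## Appendix A. Lower bounds

We prove Theorem 3.2 with three constructions, each analyzed by the argument of Auer et al. (2002). We reveal to the team which table each agent reads, which can only help it.

Each construction has *stations* $y=(h,s)$. Playing at a station may expose a coin. The coin is fair, except under one special action $a_y$, for which it favors the agent with probability $1/2+\epsilon$. The special actions are independent and uniform.

Suppose that, whatever the policies, the team sees in expectation at most $I$ distinct coins per episode at each station. Set $\epsilon=\sqrt{A/(32KI)}$. In every construction $A/I\le HSA\le K$, so $\epsilon\le1/4$.

Fix $y$ and the special actions at the other stations. Let $\mathbb P_a$ be the law of the interaction when $a_y=a$, and $\mathbb P_0$ its law when all coins at $y$ are fair. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\epsilon^2KI$. By Pinsker's and Jensen's inequalities, every agent $v$ satisfies
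$$\frac1A\sum_a\mathbb E_a\Big[\frac1K\sum_k\pi^{k,v}(a\mid y)\Big]\le\frac1A+\sqrt{\frac{2\epsilon^2KI}A}\le\frac34.\tag{7}$$

### A.1 Stochastic MDP

Let $T=\lfloor H/3\rfloor$ and $n=S-3$. There are absorbing good and bad states. The cost is $1$ in the bad state during the last $T$ steps, and $0$ otherwise. A coin sends the agent to the good or the bad state. An agent still in $s_{\rm init}$ at step $T+1$ moves to the bad state.

**First construction.** At steps $h\le T$, action $1$ in $s_{\rm init}$ stays with probability $1-1/T$. Otherwise it moves to one of $n$ decision states, chosen uniformly. All other actions lead to the bad state. The stations are the decision states at steps $2,\dots,T+1$, where every action exposes a coin.

A station has at most $m/(Tn)$ visitors in expectation. Also, a group reaches it only if one of its $J$ tables points there, which has probability at most $J/(Tn)$. The group then sees at most $AJ$ coins. So we may take
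$$I=\frac{\min\{m,AGJ^2\}}{Tn}.$$

**Second construction.** The stations are $(h,s_{\rm init})$ for $h\le T$. Every action stays with probability $1-1/T$ and otherwise exposes a coin. A station has $AGJ$ table entries, so we may take $I=AGJ/T$.

In the first construction, switching to action $1$ in $s_{\rm init}$ never increases a policy's cost. After this switch, in both constructions, the probability $\beta_y$ of flipping a coin at $y$ does not depend on the policy. Moreover, $\sum_y\beta_y=1-(1-1/T)^T\ge1/2$.

Hence the suboptimality of any $\pi$ is at least $\epsilon T\sum_y\beta_y(1-\pi(a_y\mid y))$. By (7), some choice of special actions has
$$\mathbb ER_K\ge\epsilon TK/8\gtrsim H\sqrt{KA/I}.$$
The first construction gives the terms $SA/m$ and $S/(GJ^2)$, and the second gives $1/(GJ)$. Taking the harder of the two proves the stochastic bound.

### A.2 Adversarial MDP

At step $1$, action $1$ moves to one of $n=S-3$ absorbing decision states, chosen uniformly. Other actions lead to a sink with cost $1$. The stations are the decision states at steps $2,\dots,H$. Their costs are $\{0,1\}$-valued coins, drawn in advance, independently for each episode and triple.

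A station has at most $m/n$ visitors in expectation and is reached with probability at most $\min\{1,GJ/n\}$. It has $A$ coins per episode. So we may take $I=\min\{m/n,\ A,\ AGJ/n\}$.

Compare an agent with the policy that plays action $1$ and then the special actions. By (7), its expected regret is at least $\epsilon(H-1)K/4\gtrsim H\sqrt{KA/I}$. Some fixed cost sequence attains this average. ∎

## Appendix B. The `coop-LB` algorithm for stochastic MDPs

We analyze one run, conditionally on its start. Until the last step of the proof, constants hidden by $\lesssim$ and $O(\cdot)$ do not depend on $C$.

Since $t_j(x,1)\le1$, Cauchy–Schwarz gives $\|f\|_{\rm ep}\le\|f\|_{\rm ind}$. So the test cannot fail when $\hat\nu\ge1$. Thus $\hat\nu\le2$ throughout, and there are $O(\tau)$ runs.

Let $V^\star,Q^\star$ be the optimal value functions. Put $\Delta(x)=Q^\star(x)-V_h^\star(s)\in[0,H]$, so that $\Delta(\pi)=\langle q^\pi,\Delta\rangle$ is the suboptimality of $\pi$. At $x=(h,s,a)$, write
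$$f^\star(\ell,s')=\ell+V^\star_{h+1}(s'),\qquad\sigma^2(x)=\operatorname{Var}_x(f^\star),\qquad f_0=f-P_xf.$$
Note that $f^\star\in\mathcal F$. Let $q^k=q^{\pi^k}$ and $\bar n^k=\sum_{j<k}w_jq^j$. Let $\hat q^{k,\pi}$ be the occupancy measure of $\pi$ under $\hat p^k$. Finally, define
$$X_k(\pi)=\langle\hat q^{k,\pi},r^k\rangle,\qquad U_k(\pi)=\langle\hat q^{k,\pi},1/\tilde n^k\rangle,\qquad\bar U_k=\langle q^k,1/\tilde n^k\rangle,$$
and abbreviate $X_k=X_k(\pi^k)$ and $U_k=U_k(\pi^k)$.

### B.1 The good event

We use Freedman's (1975) inequality, with a union bound over the value of the variance, in two forms. Let $(Z_j)_{j\le K}$ be adapted and $t\ge1$. With probability $1-O(Ke^{-t})$, the following hold for all prefixes.

- **(F1)** If $\mathbb E_jZ_j=0$ and $|Z_j|\le R$, then $|\sum Z_j|\lesssim\sqrt{t\sum\mathbb E_jZ_j^2}+Rt$.
- **(F2)** If $Z_j\in[0,R]$, then $\sum Z_j\lesssim\sum\mathbb E_jZ_j+Rt$ and $\sum\mathbb E_jZ_j\lesssim\sum Z_j+Rt$.

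**Lemma B.1 (The Good Event).** *Let $E=H^2S^2\tau$. With probability $1-\delta$, the following hold in all runs, for all $k$, $x$ and $f\in\mathcal F$. We suppress $k$ and $x$.*

- (a) $\bar n\lesssim n+\tau$.
- (b) $\sum_{s'}\big(\sqrt{\hat p(s')}-\sqrt{p(s')}\big)^2\lesssim S\tau/\tilde n$.
- (c) $|\sum_jt_j(f_0^\star)|\lesssim\sqrt\tau\,\|f^\star_0\|_{\rm ep}+H\tau$.
- (d) $\|f_0\|_{\rm ind}^2\lesssim\operatorname{Var}_x(f)\bar n+E$ and $\operatorname{Var}_x(f)\bar n\lesssim\|f_0\|_{\rm ind}^2+E$.
- (e) $\|f_0\|_{\rm ep}^2\lesssim\sum_j\mathbb E_jt_j(f_0)^2+E$.
- (f) If $n>0$, then $\|\bar f-f_0\|_{\rm ep}^2\le\|\bar f-f_0\|^2_{\rm ind}\lesssim E$.

*Proof.* The weight $w_j$ is fixed before episode $j$. So, under any coupling,
$$\mathbb E_jt_j(f)=w_jq^jP_xf,\qquad\mathbb E_jt_j(f_0)^2\le\mathbb E_jt_j(f_0^2)=w_jq^j\operatorname{Var}_x(f).\tag{8}$$
With $t=O(\tau)$, (F2) gives (a), and (F1) followed by (F2) gives (c).

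For (b), put $n(s')=\sum_jt_j(\mathbb I_{s'})$. By (F1), (8) and (a),
$$|n(s')-np(s')|\lesssim\sqrt{\tau np(s')}+\tau.$$
Hence $|\sqrt{n(s')}-\sqrt{np(s')}|\lesssim\sqrt\tau$, and so $\big(\sqrt{n(s')+1}-\sqrt{\tilde np(s')}\big)^2\lesssim\tau+Sp(s')$. Sum over $s'$ and divide by $\tilde n$.

For the remaining items, take a $1/K$-net of $\mathcal F$ in the supremum norm. It has size $e^{O(S\tau)}$, so we use $t=O(S\tau)$. Also $|f_0|\le R:=3H\sqrt S$. On the net, (F2) gives (d) and (e).

Next, $\|\bar f-f_0\|_{\rm ind}^2=(\sum_jt_j(f_0))^2/n$. This is at most $R^2n\lesssim E$ if $n\le S\tau$. Otherwise it is $O(R^2S\tau)$ by (F1), (8) and (a). This proves (f) on the net. Passing to a nearest net point changes the square root of each quantity in (d)–(f) by $O(1)$, so these items extend to $\mathcal F$. ∎

From now on we assume the good event. By (b) and Lemma B.5, there is $\gamma=O(H^2S\tau)$ such that, for all $k$ and $\pi$,
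$$q^\pi\le3\hat q^{k,\pi}+z,\qquad\hat q^{k,\pi}\le3q^\pi+z',\qquad\|z\|_1,\|z'\|_1\le\gamma\min\{U_k(\pi),\langle q^\pi,1/\tilde n^k\rangle\},\tag{9}$$
for some nonnegative vectors $z,z'$.

We also need a crude bound on the counts. We have $w_k\ge1/(3SA)$, and (a) gives $\bar n^k+1\lesssim\tau\tilde n^k$. For each $x$, $\sum_kw_kq^k/(\bar n^k+1)\lesssim\tau$. Together with (9) and $\tilde n^k\ge S$, these give
$$\sum_k\bar U_k\lesssim HS^2A^2\tau^2,\qquad\gamma\sum_k\bar U_k\lesssim\Lambda,\qquad U_k\le(3+\gamma/S)\bar U_k\lesssim H^2\tau\,\bar U_k.\tag{10}$$

**Lemma B.2 (The Test).** *There is an absolute constant $C_0$ such that, for $C$ large enough, the test never fails when $\hat\nu\ge C_0\nu$. Moreover, let $\alpha=(\tau/H)\sqrt{\hat\nu N/K}$ and*
$$e^k(x)=\hat c^k(x)+\sum_{s'}\hat p^k(s'\mid x)V_{h+1}^\star(s')-Q^\star(x).$$
*Whenever the test passes, for any value of $\hat\nu$,*
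$$|e^k|\le\alpha\sigma^2+r^k+B'/(8\tilde n^k).\tag{11}$$

*Proof.* Apply (9) to $\pi^j$ in episode $j$. If $z(x)\le q^j(x)/2$, then $q^j(x)\le6\hat q^j(x)$, and (5) gives
$$\mathbb E_jt_j(f_0)^2\le6\nu\operatorname{Var}_x(f)\,w_jq^j.$$
Otherwise $q^j(x)\le2\gamma\bar U_j$, and (8) gives $\mathbb E_jt_j(f_0)^2\le2\gamma\bar U_j\operatorname{Var}_x(f)$. By (10),
$$\sum_j\mathbb E_jt_j(f_0)^2\lesssim\operatorname{Var}_x(f)(\nu\bar n+\Lambda).$$
Since $\operatorname{Var}_x(f)\lesssim H^2S$, items (d)–(f) now give $\|\bar f\|_{\rm ep}^2\lesssim\nu\|\bar f\|_{\rm ind}^2+H^2S\Lambda$. This is the first claim.

If the test passes, then (f), (d) and (a) give $\|f_0^\star\|_{\rm ep}^2\lesssim\hat\nu\sigma^2n+CH^2S\Lambda$. By the definition of the estimates, $|\tilde ne^k-\sum_jt_j(f_0^\star)|\le HS$. So (c) yields
$$|e^k|\lesssim\sigma\sqrt{\tau\hat\nu/\tilde n}+\sqrt{CH^2S\Lambda\tau}\,/\tilde n.$$
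For large $C$, the second term contributes at most $B'/(8\tilde n)$. By AM–GM, the first contributes at most $\alpha\sigma^2+O(\tau\hat\nu/(\alpha\tilde n))$. This is at most $\alpha\sigma^2+B/\tilde n$, because $\tau\hat\nu/\alpha=B/C$. Finally, $|e^k|\le H$ allows us to replace $B/\tilde n$ by $r^k$. ∎

### B.2 Proof of Theorem 4.1

We show that a run has regret $O(H\tau\sqrt{\hat\nu NK}+H^6S^5A^4\tau^5)$. If $\alpha>1/H$, then $H\tau\sqrt{\hat\nu NK}>HK$ and there is nothing to prove. So assume $\alpha\le1/H$, and put
$$\varepsilon=18\alpha H^2,\qquad g_k=\varepsilon+N\lambda_k+X_k+B'U_k.$$

**Lemma B.3 (Coverage).** *In every episode $k$ that is played, every policy $\pi$ satisfies*
$$\lambda_k\langle\hat q^{k,\pi},\nabla\Phi(\hat q^k)\rangle+\frac{B'}2U_k(\pi)+\frac13\Delta(\pi^k)\le3\Delta(\pi)+2g_k.\tag{12}$$

*Proof.* Let $L(\pi)=\langle\hat q^{k,\pi},\hat c^k-r^k-B'/\tilde n^k\rangle-V_1^\star(s_{\rm init})$. Telescoping $V^\star$ in the estimated model gives
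$$L(\pi)=\langle\hat q^{k,\pi},\Delta+e^k\rangle-X_k(\pi)-B'U_k(\pi).$$
By (9), Lemma B.6 and $\alpha\le1/H$,
$$\tfrac13\Delta(\pi)-H\gamma U_k(\pi)\le\langle\hat q^{k,\pi},\Delta\rangle\le3\Delta(\pi)+H\gamma U_k(\pi),\qquad\alpha\langle\hat q^{k,\pi},\sigma^2\rangle\le\varepsilon+H\gamma U_k(\pi).$$
For large $C$ we have $H\gamma\le B'/8$. Together with (11), this gives
$$\tfrac13\Delta(\pi)-\varepsilon-2X_k(\pi)-2B'U_k(\pi)\le L(\pi)\le3\Delta(\pi)+\varepsilon-\tfrac12B'U_k(\pi).$$
Since $\langle q,\nabla\Phi(q)\rangle=2|\mathcal X|\le2N$, first-order optimality of $\hat q^k$ gives
$$\lambda_k\langle\hat q^{k,\pi},\nabla\Phi(\hat q^k)\rangle\le2N\lambda_k+L(\pi)-L(\pi^k).$$
Insert the upper bound on $L(\pi)$ and the lower bound on $L(\pi^k)$. ∎

All terms on the left of (12) are nonnegative. Taking $\pi$ optimal gives $\Delta(\pi^k)\le6g_k$. Applying (12) in an earlier episode $j$ to $\pi=\pi^k$ then gives
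$$\lambda_j\langle\hat q^{j,\pi^k},\nabla\Phi(\hat q^j)\rangle+\frac{B'}2U_j(\pi^k)\le18g_k+2g_j.\tag{13}$$

**Lemma B.4 (Self-Bounding Bonuses).** *For $k\ge2$,*
$$X_k\lesssim\frac{NB}k+H\Lambda\bar U_k+\frac1C\sum_{j<k}\Big(\frac j{k^2}+\frac1{k\tau}\Big)(g_k+g_j).$$

*Proof.* Let $Y=\sum_{j<k}w_j\hat q^j$. By (9), (10) and (a), $Y\lesssim\tilde n^k+\Lambda$. Separating the cases $\tilde n^k(x)\ge\Lambda$ and $\tilde n^k(x)<\Lambda$ gives
$$r^k\lesssim\min\{H,B/Y\}+H\Lambda/\tilde n^k.$$
By (9) and $\gamma\lesssim\Lambda$,
$$X_k\le3\langle q^k,r^k\rangle+H\gamma\bar U_k\lesssim\langle q^k,\min\{H,B/Y\}\rangle+H\Lambda\bar U_k.\tag{14}$$

For each $j<k$, (9) gives $q^k\le3\hat q^{j,\pi^k}+z_j$ with $\|z_j\|_1\le\gamma U_j(\pi^k)$. Fix $x$, and let $\mathcal J=\{j<k:z_j(x)\le q^k(x)/2\}$.

- If $|\mathcal J|<(k-1)/2$, then $q^k(x)\lesssim\frac1k\sum_{j<k}z_j(x)$.
- Otherwise, we use $q^k(x)\le6\hat q^{j,\pi^k}(x)$ for $j\in\mathcal J$. The AM–HM inequality gives
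$$\frac{q^k(x)}{Y(x)}\le\frac1{|\mathcal J|^2}\sum_{j\in\mathcal J}\frac{q^k(x)}{w_j(x)\hat q^j(x)}\lesssim\frac1{k^2}\sum_{j<k}\frac{\hat q^{j,\pi^k}(x)}{w_j(x)\hat q^j(x)}.$$

By (6), $1/(w_j\hat q^j)=\nabla\Phi(\hat q^j)+SA$. Summing over $x$, we obtain
$$\langle q^k,\min\{H,B/Y\}\rangle\lesssim\frac{H\gamma}k\sum_{j<k}U_j(\pi^k)+\frac B{k^2}\sum_{j<k}\Big(\langle\hat q^{j,\pi^k},\nabla\Phi(\hat q^j)\rangle+N\Big).$$
Apply (13), use $B/\lambda_j=j/C$ and $H\gamma/B'\lesssim1/(C\tau)$, and substitute in (14). ∎

*Proof of Theorem 4.1.* The array $j/k^2+1/(k\tau)$, for $j<k\le K$, has row sums and column sums at most $2$. Also $X_1\le H^2$. So for $C$ large enough, Lemma B.4 gives
$$\sum_kX_k\le\frac12\sum_kg_k+O\Big(NB\tau+H^2+H\Lambda\sum_k\bar U_k\Big).$$
Fix such a $C$. Insert this bound in the definition of $g_k$, rearrange, and use (10):
$$\sum_k\Delta(\pi^k)\le6\sum_kg_k\lesssim K\varepsilon+NB\tau+H^2+(H\Lambda+B'H^2\tau)\sum_k\bar U_k\lesssim H\tau\sqrt{\hat\nu NK}+H^6S^5A^4\tau^5.$$

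By Lemma B.2, every run has $\hat\nu\le\max\{1/K,2C_0\nu\}$. Over the runs, the first terms form a geometric series with sum $O(H\tau\sqrt{N(\nu K+1)})$. The second term is paid $O(\tau)$ times. Since $H^2N\nu=H^3(SA/m+\rho_1+\rho_2S)$, the theorem follows. ∎

### B.3 Auxiliary lemmas

**Lemma B.5.** *Let $q,q'$ be the occupancy measures of one policy under kernels $p,p'$, and let $d(x)=\sum_{s'}\big(\sqrt{p(s'\mid x)}-\sqrt{p'(s'\mid x)}\big)^2$. Then $q\le3q'+z$ for some $z\ge0$ with*
$$\|z\|_1\le6H^2\min\{\langle q,d\rangle,\langle q',d\rangle\}.$$

*Proof.* Let $q^\circ$ be the occupancy measure under the substochastic kernel $\min\{p,(1+1/H)p'\}$. Then $q^\circ\le q$ and $q^\circ\le3q'$. Since $a^2\le(1+1/H)b^2+(1+H)(a-b)^2$, this kernel loses mass at most $2Hd(x)$ at $x$. So each of the $H$ layers of $z=q-q^\circ$ has mass at most $2H\langle q^\circ,d\rangle$. ∎

**Lemma B.6.** *Every policy satisfies $\langle q^\pi,\sigma^2\rangle\le6H^2$.*

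*Proof.* Along a trajectory, the martingale differences $f^\star(o_h)-Q^\star(x_h)$ have total variance $\langle q^\pi,\sigma^2\rangle$. Their sum is $\sum_h\ell_h-V_1^\star(s_{\rm init})-\sum_h\Delta(x_h)$.

We have $\mathbb E[\sum_{h'\ge h}\Delta(x_{h'})\mid x_h]\le H$ for every $h$. Expanding the square therefore gives $\mathbb E(\sum_h\Delta(x_h))^2\le2H^2$. So the second moment of the martingale sum is at most $2H^2+4H^2$. ∎

## Appendix C. The `coop-avg-REPS` algorithm for adversarial MDPs with known $p$

*Proof of Theorem 5.1.* The entropy varies by at most $D=H\log(2SA)$ on $\mathcal Q(p)$, and $\eta_k$ is nonincreasing. The standard bound for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) gives, for every $q\in\mathcal Q(p)$,
$$\sum_k\langle q^k-q,\hat c^k\rangle\le\frac D{\eta_K}+\sum_k\frac1{\eta_k}\sum_xq^k(x)\Big(e^{-\eta_k\hat c^k(x)}-1+\eta_k\hat c^k(x)\Big).$$
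For $y\ge0$ we have $e^{-y}-1+y\le\min\{y,y^2\}$. Also $\langle q^k,\hat c^k\rangle\le\sum_xF_k(x)=H$. So the $k$-th summand is at most $\min\{H,\eta_k\zeta_k\}=\Theta_k-\Theta_{k-1}$, and the right-hand side is at most $2\Theta_K$.

Since $\Theta_k\le2\Theta_{k-1}$,
$$\Theta_k^2-\Theta_{k-1}^2\le3\Theta_{k-1}\eta_k\zeta_k=3D\zeta_k.$$
By (3), $\mathbb E_k\zeta_k\le H(SA/m+1+\rho_1S)$. Take $q$ to be the best occupancy measure in hindsight, which is deterministic because the costs are fixed in advance. Unbiasedness of $\hat c^k$ and Jensen's inequality give
$$\mathbb ER_K\le2\sqrt{H^2+3DHK\,(SA/m+1+\rho_1S)}.\qquad∎$$
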